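# IS THE BEST BELLMAN CHECKPOINT WORTH FINDING?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A finite Bellman iterate can have lower risk than the converged estimate, and a same-data score can search for it. We ask what happens when the search succeeds. We study the curvature-corrected score with fixed linear features, in any dimension, with every checkpoint eligible. The main case has a slowest mode whose estimated decay factor is positively correlated with the endpoint's error along that mode. At all but $O(N^{2/3})$ of the first $N$ sample sizes, the score returns the exact risk-minimizing checkpoint with overwhelming probability and improves on convergence by order $n^{-2}\log^2 n$. At the remaining sizes, its risk has Gaussian spikes of height $n^{-3/2}\log n$. The spikes cost twice the gain. Averaged over sample sizes or over a smooth distribution of tasks, selection is worse than convergence by the same leading amount by which the best checkpoint is better. Every rule that identifies this checkpoint pays at least that task-averaged cost. Ridge selection with the same score avoids it. We also give a multidimensional sign law for when curvature helps on average. All results are second-order asymptotics in fixed dimension.

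## 1 INTRODUCTION

Checkpoint selectors are usually judged against an oracle that knows the risk of each fixed iterate and keeps the best one. This comparison presumes that agreement with the oracle is desirable. We examine that presumption: *if a selector finds the best checkpoint almost every time, is it better than running to convergence?*

Take one state with an unknown return probability. Stopping after $K$ updates removes a tail proportional to the $K$th power of the estimated probability. When that estimate is too high, the endpoint overshoots and the removed tail is larger, so a fixed checkpoint corrects part of the error. A selector responds to the same overestimate by running longer, because convergence appears slower. This works against the correction.

Anonymous (2026) introduced a same-data score that includes the endpoint's second-order bias, called its curvature. Their oracle bound is at least eight times the leading endpoint risk, so it cannot decide our question. Their characterization of when curvature helps covers one state and a finite bank, where the effect eventually becomes exponentially small. We allow every checkpoint, so the preferred index can grow with the sample size. **The score then finds the oracle at almost every sample size, yet on average it loses as much as the oracle gains.**

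**Contributions.** We first prove exact oracle selection outside sparse windows of sample sizes and determine the risk inside them (Section 3). This gives an oracle inequality with leading constant one and a remainder of sharp order.

Second, we prove the reversal on average (Section 4). It holds for one task as the sample size varies, and at one sample size as the task varies. In the latter sense, no rule that identifies the oracle can avoid it.

Third, we show that one inner product determines the sign of the average curvature effect, including for coupled features (Section 5). Two states suffice for both signs.

## 2 WHAT CHANGES WHEN EVERY CHECKPOINT IS ELIGIBLE?

### 2.1 THE ITERATES AND THE TWO SCORES

Each iid observation $Z_i=(A_i,F_i,g_i)$ records $\phi\phi^\top$, $\gamma\phi\phi'^\top$ and $\phi r$ for a transition or a block of transitions. Here $\phi,\phi'$ are current and next features, $r$ is the reward and $\gamma$ is the discount. Write $\mu,\Gamma$ for the mean and covariance of $Z_i$, and $\bar Z,\widehat\Gamma$ for the sample mean and unbiased sample covariance. For $z=(A,F,g)$ in the affine hull of the observation support, define

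$$B=A^{-1}F,\qquad h=(A-F)^{-1}g,\qquad e_K=B^Kh,\qquad f_K=h-e_K. \tag{1}$$

Then $f_K(\bar Z)$ is the $K$th fitted Bellman iterate from zero. Setting $e_\infty=0$ gives the endpoint. The target is the population fixed point $v=h(\mu)$. Fix $M\succ0$, and use $\langle x,y\rangle=x^\top My$ and its norm for the squared-error loss.

**Assumption 1.** The observations are bounded, $A$ is invertible at $\mu$, and $B(\mu)$ has spectral radius in $(0,1)$. Its eigenvalues of maximal modulus are algebraically simple, and $v$ has a nonzero spectral component along each. A guard keeps all outputs in a fixed ball. It is inactive for all candidates when $\bar Z$ is in a fixed neighborhood of $\mu$.

Put $w=(z,G)$, $w_0=(\mu,\Gamma)$ and $\widehat w=(\bar Z,\widehat\Gamma)$. Let $\beta(w)=\frac12D^2h(z):G$, the Hessian contracted with $G$. Thus $\beta(w_0)/n$ is the endpoint's leading bias. After subtracting the endpoint's score, the score of Anonymous (2026) is $S_K^c(\widehat w)$, where

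$$S_K^c=\alpha_K-\frac2n\tau_K^c,\qquad \alpha_K=\|e_K\|^2,\qquad \tau_K^c=\operatorname{tr}(M\,De_K\,G\,Dh^\top)+c\langle e_K,\beta\rangle. \tag{2}$$

The full score has $c=1$ and the no-curvature score has $c=0$. Let $\widehat K^c$ be the smallest minimizer over $\{0,1,\ldots,\infty\}$, with any convention if none exists. Its risk is $R^{(c)}$. A fixed checkpoint has risk $R_K$, and the oracle risk is $R^*=\inf_KR_K$. All risks depend on $n$.

### 2.2 THE SLOW MODE DETERMINES WHEN THE SCORE SWITCHES

**Assumption 2.** $B(\mu)$ has only one eigenvalue $\rho$ of maximal modulus, and $\rho>0$.

By the Perron–Frobenius theorem, this holds for tabular processes whose nonterminal transition matrix is primitive. Let $a$ be the spectral component of $h$ along $\rho$. Both $\rho$ and $a$ are smooth near $\mu$. Define

$$\kappa=(D\log\rho)\,G\,Dh^\top Ma,\qquad \delta=\operatorname{tr}(M\,Da\,G\,Dh^\top),\qquad b=\langle a,\beta\rangle, \tag{3}$$

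and put $\lambda=\log(1/\rho)$ and $\omega=2(1-\rho)/(1+\rho)$. In risk formulas these quantities are evaluated at $w_0$. There, $\kappa/n$ is the leading covariance between $\log\rho(\bar Z)$ and $\langle a,h(\bar Z)\rangle$.

For large $K$, the score prefers $K+1$ to $K$ exactly when $n$ exceeds

$$N_K^c=\frac{2(\tau_K^c-\tau_{K+1}^c)}{\alpha_K-\alpha_{K+1}}=\frac{2\rho^{-K}}{1+\rho}\big(q_K^c+O(\sigma^K)\big),\qquad q_K^c=\frac{\big(K-\frac{\rho}{1-\rho}\big)\kappa+\delta+cb}{\|a\|^2}, \tag{4}$$

for some $\sigma<1$ (Lemma 3).

Our main case is $\kappa>0$. If $\kappa<0$, both rules return the endpoint with probability tending to one. A third case has constant $\rho$. For example, without termination and with a constant feature, $\gamma$ is an eigenvalue on every dataset. Unless stated otherwise, Sections 3–5 use both assumptions and $\kappa>0$.

## 3 THE FULL SCORE USUALLY FINDS THE ORACLE

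### 3.1 SELECTION IS EXACT BETWEEN SWITCHES

The *window* of switch $K$ is the set of $n$ with $|n-N_K^c|\le(N_K^c)^{2/3}$, evaluated at $w_0$. The switches grow geometrically, so the windows contain $O(N^{2/3})$ of the first $N$ integers.

For large $n$ outside the full score's windows, Theorem 4 shows that $R_K$ has a unique minimizer $K^*\sim(\log n)/\lambda$, and

$$\mathbb P(\widehat K^1\ne K^*)\le e^{-n^{1/4}},\qquad |R^{(1)}-R^*|\le Ce^{-n^{1/4}},\qquad R_\infty-R^*\asymp\frac{\log^2n}{n^2}. \tag{5}$$

At these sample sizes, the full score strictly improves on convergence. The logarithm appears because differentiating $\rho^K$ multiplies the uncertainty in $\rho$ by $K$.

### 3.2 EACH SWITCH CREATES A SPIKE IN RISK

Near a switch, sampling error decides between two checkpoints. The selector tends to remove less of the tail when the endpoint overshoots. For $n$ in the window of $N=N_K^1$, Theorem 5 gives

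$$R^{(1)}-R^*=\frac{m_K}{s_KN^{3/2}}\,\varphi\!\left(\frac{n-N}{s_K\sqrt N}\right)+\widetilde O(n^{-2}). \tag{6}$$

Here $\varphi$ is the standard normal density, $\widetilde O$ hides powers of $\log n$, $s_K\asymp K$, and

$$m_K=2Q_K+O(K),\qquad Q_K=\frac{\omega\kappa^2K^2}{\|a\|^2}.$$

Consequently $R^{(1)}\le R^*+O(n^{-3/2}\log n)$ for all large $n$, and this order is attained. The loss at a spike's center exceeds the typical gain by a factor of order $\sqrt n/\log n$.

## 4 WHY THE AVERAGE GAIN BECOMES A LOSS

### 4.1 ONE TASK, VARYING SAMPLE SIZE

Partition the large sample sizes into cycles containing one switch each:

$$\mathcal C_K=\Big\{n:\sqrt{N^1_{K-1}N^1_K}<n\le\sqrt{N^1_KN^1_{K+1}}\Big\}.$$

Since $nR_\infty$ converges to a positive constant, multiplying by $n$ measures risk relative to the endpoint. For either score, Theorem 6 gives

$$\sum_{n\in\mathcal C_K}n(R^*-R_\infty)\sim-Q_K,\qquad \sum_{n\in\mathcal C_K}n(R^{(c)}-R_\infty)\sim+Q_K. \tag{7}$$

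The factor of two between a spike's cost and the cycle's gain is independent of the features, discount, noise law and evaluation matrix.

### 4.2 ONE SAMPLE SIZE, VARYING TASK

A *smooth task distribution* is a compactly supported $C^2$ density $\pi$ on the natural parameter of an exponential family. We require a bounded sufficient statistic $Y$, with $Z$ an affine function of $Y$. This includes unknown outcome probabilities in any process with finitely many outcomes. Our assumptions must hold throughout the support of $\pi$. Bars denote averages over tasks.

Theorem 9 gives

$$\boxed{\ \bar R^{(c)}-\bar R_\infty\ \sim\ \bar R_\infty-\bar R^*\ \sim\ \frac{\log^2n}{n^2}\int\frac{\omega\kappa^2}{\lambda^3\|a\|^2}\,d\pi.\ } \tag{8}$$

This holds although the full score returns the task's oracle checkpoint with probability tending to one. Moreover, *every* rule with that property has at least the excess risk in (8), to leading order.

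The reason is that the posterior mean lies within order $1/n$ of the endpoint, whereas the oracle checkpoint lies at distance of order $(\log n)/n$. On average, a data-based move of that length costs its squared length.

### 4.3 RIDGE, CONSTANT RATES, AND OSCILLATING MODES

Ridge selection with the same score has average excess risk $O(n^{-2})$. So does checkpoint selection when $\rho$ is constant. Selection over the union of ridge and checkpoints inherits the loss in (8) (Proposition 10). Anonymous (2026) observed a suite in which the union had the best fixed comparator but lost to ridge after selection. Our result proves the selection loss in a large-sample regime. It does not show that the same mechanism dominates their experiments.

The reversal also extends beyond a positive slow mode. Under Assumption 1 alone, Theorem 11 gives

$$\sum_{n=2}^Nn(\bar R^{(c)}-\bar R_\infty)=\sum_{n=2}^Nn(\bar R_\infty-\bar R^*)+O(\log^2N). \tag{9}$$

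Both sums have order $\log^3N$ when the slow mode is a negative eigenvalue or a conjugate pair with $\kappa\ne0$.

## 5 A SIGN LAW FOR CURVATURE

Outside both rules' windows, each rule selects a fixed index with overwhelming probability, and the full score selects the best one. Curvature therefore cannot hurt there by more than $Ce^{-n^{1/4}}$.

Its average effect is different. Theorems 6 and 9 give

$$\sum_{n\in\mathcal C_K}n(R^{(1)}-R^{(0)})=\frac{2\omega\kappa b}{\|a\|^2}K+O(1), \tag{10}$$

$$n^2(\bar R^{(1)}-\bar R^{(0)})=2\log n\int\frac{\omega\kappa b}{\lambda^2\|a\|^2}\,d\pi+O(\sqrt{\log n}). \tag{11}$$

**Curvature helps on average when $\langle a,\beta\rangle<0$ and hurts when $\langle a,\beta\rangle>0$.** It helps when the endpoint's bias points against the slow component of the value. In that case it makes the selector run longer and stay closer to the endpoint.

**One state.** Take reward one, return probability $p\in(0,1)$ and $M=1$. With $s=\gamma^2p(1-p)$,

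$$\rho=\gamma p,\qquad a=v=\frac1{1-\rho},\qquad \kappa=\frac{sv^3}{\rho},\qquad b=sv^4.$$

Curvature hurts on average for every $p$ and every discount.

**Two states.** Let $\gamma=1/2$ and $M=I$, with independent transitions from both states in each block. State one pays zero and returns with probability $1/2$, otherwise moving to state two. State two pays one and returns with probability $p\in(1/2,1)$, otherwise terminating. Both probabilities are estimated. With $v_2=2/(2-p)$ and $s=p(1-p)/4$, differentiation gives

$$a=v_2\Big(\frac1{2p-1},1\Big),\qquad \beta=sv_2^3\Big(\frac13,1\Big)-\Big(\frac{2v_2}{27},0\Big),\qquad \kappa=\frac{2sv_2^3}{p}\Big(1+\frac1{3(2p-1)}\Big)>0.$$

Thus $b$ has the sign of $9p(1-p)(3p-1)-(2-p)^2$. Curvature hurts on average near $p=3/4$ and helps near $p=19/20$.

## 6 RELATION TO PRIOR WORK AND SCOPE

**Value estimation and selection.** The scores, guard and matched ridge family are due to Anonymous (2026). Mannor et al. (2007) derived bias and variance approximations for tabular value estimates. Liu et al. (2025) and van der Laan et al. (2026) study selection among value estimates with validation data. Jain et al. (2026) select stopping times for high-dimensional reward models without splitting. Our results concern the risk after same-data selection, at the scale that separates the best Bellman checkpoint from convergence.

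**The cost of tuning.** Tibshirani & Rosset (2019) study the optimism caused by minimizing a risk estimate. Mikkelsen & Hansen (2018) identify the contribution of selection boundaries in Gaussian models, and (6) is a boundary term of that kind. Jansen (2014) describes a related mirror effect between an optimized criterion and prediction error in sparse regression. Here the two reflected quantities are both true risks. Their logarithmic size comes from estimating the iteration's convergence rate.

**Oracle properties and second-order risk.** Consistent model identification is known to conflict with worst-case risk (Yang, 2005; Leeb & Pötscher, 2008). Our oracle index diverges, and the loss recurs at a fixed task as $n$ grows. Comparisons at order $n^{-2}$ follow Hodges & Lehmann (1970). Lemma 7 uses the standard integration by parts behind the van Trees inequality (Gill & Levit, 1995).

**Limitations and conclusion.** The average loss is of relative order $(\log^2n)/n$, so both selectors remain first-order equivalent to the endpoint. Constants are not uniform as the slow component or spectral gap vanishes, or as $\rho\to1$. The sign law requires Assumption 2 and $\kappa>0$. For constant $\rho$, we only bound the average effect. Within this scope, the full score finds the best checkpoint almost every time, and convergence still has lower average risk.

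## A EXPANSIONS THAT ARE UNIFORM IN THE CHECKPOINT

Assumption 1 holds throughout the appendices, and $n$ is sufficiently large. Constants do not depend on $n$ or $K$. They are locally uniform in the task, hence uniform on the support of a smooth task distribution. A quantity is *negligible* if it is $O(n^{-j})$ for every $j$. Define

$$W_i=\big(Z_i-\mu,\ (Z_i-\mu)(Z_i-\mu)^\top-\Gamma\big),\qquad E_n=\{|\bar W|\le n^{-1/2}\log n\}.$$

Then $\widehat w-w_0=\bar W+O(|\bar W|^2+1/n)$. Hoeffding's inequality makes $\mathbb P(E_n^c)$ negligible. Outputs are bounded, so $E_n^c$ contributes negligibly to every risk.

**Lemma 1 (Size of the remaining tail).** *On a convex neighborhood $U$ of $w_0$, for some $\bar\rho<1$ and all finite $K$,*

$$0<\|e_K\|\le C\bar\rho^K,\qquad \|D^je_K\|\le C(K+1)^j\|e_K\|\quad(j\le4). \tag{12}$$

*If $x\ge2$ and $x\alpha_K\le2\tau_K^c$ at a point of $U$, then at that point*

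$$(K+1)^j\|e_K\|\le C(\log x)^{j+1}/x\qquad(j=0,1,2). \tag{13}$$

*Under Assumption 2, $e_K=\rho^K(a+O(\sigma^K))$ for some $\sigma<1$. The remainder bound also holds for its first four derivatives.*

*Proof.* Choose a circle of radius $r>0$ that separates the eigenvalues of maximal modulus from the others. The former extend to analytic functions $\rho_i$ near $\mu$, with analytic spectral projections and nonzero components $a_i$ of $h$. Shrink $U$ so that $r/\sigma\le|\rho_i|\le\bar\rho$. Then

$$e_K=\sum_i\rho_i^Ka_i+\frac1{2\pi\mathrm i}\oint_{|\zeta|=r}\zeta^K(\zeta I-B)^{-1}h\,d\zeta.$$

The integral and its derivatives are $O(r^K)$. Applying each spectral projection gives $\max_i|\rho_i|^K\le C\|e_K\|$. Differentiation proves (12) and the last assertion.

By (12), $|\tau_K^c|\le C(K+1)\|e_K\|$. The hypothesis of (13) therefore gives $\|e_K\|\le C(K+1)/x$. Use this bound when $K\le C_0\log x$ and geometric decay otherwise, with $C_0$ large. ∎

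A selected score is at most $S_\infty^c=0$. Hence the selected tail has norm $O((\log n)/n)$ on $E_n$.

**Lemma 2 (Fixed-checkpoint risk).** *If $\alpha_K(\mu)\ge n^{-3/2}$, both $R_K-R_\infty$ and $S_K^1(w_0)$ are positive. For all other $K$, uniformly,*

$$R_K-R_\infty=S_K^1(w_0)+\widetilde O(n^{-5/2}).$$

*In particular, $R^*-R_\infty=\min_KS_K^1(w_0)+\widetilde O(n^{-5/2})$.*

*Proof.* On $E_n$, the loss difference is $\|e_K\|^2-2\langle h-v,e_K\rangle$ at $\bar Z$. If $K>C_0\log n$ with $C_0$ large, both the risk difference and the score are $O(n^{-3})$.

Otherwise, (12) shows that $\|e_K\|$ changes by at most a factor of two within distance $n^{-1/2}\log n$ of $\mu$. In this ball, the first four derivatives of $\|e_K\|^2$ are $\widetilde O(\alpha_K)$. Those of $\langle h-v,e_K\rangle$ are $\widetilde O(\alpha_K^{1/2})$. The latter function vanishes at $\mu$, and half its Hessian contracted with $\Gamma$ is $\tau_K^1$.

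The vector $\bar Z-\mu$ has mean zero, covariance $\Gamma/n$, and third and fourth moment tensors of order $n^{-2}$. Taylor's theorem gives

$$R_K-R_\infty=\alpha_K-2\tau_K^1/n+\widetilde O(\alpha_K/n+\alpha_K^{1/2}/n^2+n^{-3}).$$

If $\alpha_K\ge n^{-3/2}$, every term after the first is $o(\alpha_K)$. Otherwise the remainder is $\widetilde O(n^{-5/2})$. ∎

## B SWITCHING POINTS AND EXACT SELECTION

Assumption 2 holds in this appendix. Call score $c$ *active* if $\kappa>0$, or if $\rho$ is constant near $\mu$ and $\delta+cb>0$.

**Lemma 3 (Ordered switches).** *For an active score, there are $U$ and $K_0$ such that (4) holds on $U$ for $K\ge K_0$, including two derivatives of the remainder. The sequence $N_K^c(w)$ is increasing, and*

$$D\log N_K^c=-K\,D\log\rho+O(1),\qquad D^2\log N_K^c=O(K). \tag{14}$$

*For $w\in U$, the smallest minimizer of $S_K^c(w)$ is the first $K\ge K_0$ with $N_K^c(w)\ge n$.*

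*Proof.* Lemma 1 gives, after increasing $\sigma<1$,

$$\alpha_K=\rho^{2K}\big(\|a\|^2+O(\sigma^K)\big),\qquad \tau_K^c=\rho^K\big(K\kappa+\delta+cb+O(\sigma^K)\big). \tag{15}$$

Subtraction gives (4). On a small enough $U$, we have $q_K^c\asymp K$ if $\kappa>0$ and $q_K^c\asymp1$ in the constant case. This proves (14) and $N_{K+1}^c/N_K^c\to1/\rho$, uniformly. Also

$$S_{K+1}^c-S_K^c=(\alpha_K-\alpha_{K+1})(N_K^c/n-1). \tag{16}$$

Beyond $K_0$, the scores therefore decrease until the stated index and then rise to zero. The finitely many earlier scores are positive for large $n$. ∎

If $\kappa<0$, (15) instead makes every finite-checkpoint score positive on a neighborhood of $w_0$. Both rules then return the endpoint on $E_n$.

For an active score, let $k=k_n^c$ be the index of Lemma 3 at $w_0$. Equation (4) gives $k=(\log n)/\lambda+O(\log\log n)$. With $y=n\rho^k/q_k^c$, equations (4) and (15) give

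$$|y-1|\le\frac\omega2+o(1),\qquad n^2S_k^c(w_0)=\big(y^2-2y+o(1)\big)(q_k^c)^2\|a\|^2. \tag{17}$$

When $\kappa>0$, the same formula holds for $S_k^1(w_0)$ at either rule's index, because $b=o(k\kappa)$.

**Theorem 4 (Exact selection).** *Suppose score $c$ is active and $n$ is outside its windows. Then $\mathbb P(\widehat K^c\ne k_n^c)\le e^{-n^{1/4}}$. For $c=1$, this index uniquely minimizes $R_K$. The gain $R_\infty-R^*$ has order $n^{-2}\log^2n$ if $\kappa>0$, and order $n^{-2}$ if $\rho$ is constant.*

*Proof.* For $K\in\{k-1,k\}$, we have $|\log(N_K^c(w_0)/n)|\gtrsim n^{-1/3}$. By (14) and Lemma 3, selecting another index requires $|\widehat w-w_0|\gtrsim n^{-1/3}/\log n$. Hoeffding's inequality bounds this probability by $C\exp(-n^{1/3}/(C\log^2n))\le e^{-n^{1/4}}$.

Now let $c=1$. At these two indices, $\alpha_K-\alpha_{K+1}\gtrsim n^{-2}$. By (16) and the ordering of the scores, every other score exceeds $S_k^1(w_0)$ by at least a constant times $n^{-7/3}$. This dominates the error in Lemma 2, so $k$ uniquely minimizes the risk. Since $\omega<2$, (17) gives the order of the gain. Bounded losses give the middle assertion of (5). ∎

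## C RISK NEAR A SWITCH AND OVER A CYCLE

Here Assumption 2 holds and $\kappa>0$. We use the multivariate Berry–Esseen theorem (Bentkus, 2003). For bounded centered iid vectors and a centered Gaussian $W^\circ$ with the same covariance, it gives

$$\sup_{\mathcal A\text{ convex}}\big|\mathbb P(\sqrt n\,\bar W\in\mathcal A)-\mathbb P(W^\circ\in\mathcal A)\big|\le Cn^{-1/2}. \tag{18}$$

A singular covariance is handled by restricting to its range.

Fix $c$ and $K$. Put $N=N_K^c(w_0)$ and $\Delta=e_K(\mu)-e_{K+1}(\mu)$. Define the linear forms

$$\xi(W_i)=\langle\Delta,Dh(\mu)(Z_i-\mu)\rangle,\qquad \chi(W_i)=D\log N_K^c(w_0)\,W_i,$$

and set $s_K^2=\operatorname{Var}\chi(W_1)$ and $m_K^c=-2N\operatorname{Cov}(\xi(W_1),\chi(W_1))$.

**Theorem 5 (Gaussian spike).** *We have $s_K\asymp K$ and $m_K^c=2Q_K+O(K)$. Uniformly in the window of $N$,*

$$R^{(c)}-R_{k_n^c}=\frac{m_K^c}{s_KN^{3/2}}\,\varphi\!\left(\frac{n-N}{s_K\sqrt N}\right)+\widetilde O(n^{-2}).$$

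*For $c=1$, this gives (6).*

*Proof.* Since $\kappa\ne0$, the variable $(D\log\rho)Z_1$ has positive variance. Thus $s_K\asymp K$ by (14). Lemma 1 and (4) give $N\Delta=\omega q_K^ca+o(1)$. Combining this with (14) gives $m_K^c=2\omega q_K^cK\kappa+O(K)=2Q_K+O(K)$.

Put $x=\log(n/N)$. On $E_n$, the selected index is $K$ or $K+1$. It is $K+1$ exactly when

$$\log N_K^c(\widehat w)-\log N=\chi(\bar W)+\widetilde O(1/n)$$

is less than $x$. Both tails are $\widetilde O(1/n)$. Hence the loss at $K+1$ minus the loss at $K$ is

$$2\langle h-v,e_K-e_{K+1}\rangle+\alpha_{K+1}-\alpha_K=2\xi(\bar W)+\widetilde O(n^{-2}).$$

The events $\{\widehat K^c=K+1\}$ and $\{\chi(\bar W)<x\}$ can differ on $E_n$ only when $|\chi(\bar W)-x|=\widetilde O(1/n)$. By (18), this slab has probability $\widetilde O(n^{-1/2})$. Also $\xi(\bar W)=\widetilde O(n^{-3/2})$ on $E_n$, and $\mathbb E\xi(\bar W)=0$. Therefore

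$$R^{(c)}-R_{k_n^c}=2\,\mathbb E\big[\xi(\bar W)\mathbf 1\{\chi(\bar W)<x\}\big]+\widetilde O(n^{-2}).$$

Apply the identity

$$\mathbb E[X\mathbf 1_{\mathcal A}]=\int_0^\infty\big[\mathbb P(X>t,\mathcal A)-\mathbb P(X<-t,\mathcal A)\big]dt$$

to $X=\xi(\sqrt n\bar W)/\|\Delta\|$ and $\mathcal A=\{\chi(\bar W)<x\}$. Each event is convex, and the integral beyond $\log n$ is negligible. By (18), replacing $\sqrt n\bar W$ with $W^\circ$ changes the risk expression by $\widetilde O(n^{-2})$. Gaussian regression evaluates the result as

$$\frac{m_K^c}{s_KN\sqrt n}\,\varphi(\sqrt n\,x/s_K).$$

If $|n-N|\le\sqrt N\log^3N$, this differs from the stated profile by $\widetilde O(n^{-2})$. Elsewhere in the window both are negligible. Finally, Lemma 2 gives $R_{k_n^1}=R^*+\widetilde O(n^{-5/2})$. ∎

**Theorem 6 (Sums over a cycle).** *As $K\to\infty$, (7) and (10) hold.*

*Proof.* As $n$ crosses $\mathcal C_K$, the variable $y$ in (17) traverses $[1-\omega/2,1+\omega/2]$ once, in two pieces and up to $o(1)$. On each piece, $dn/n=dy/y$. Lemma 2 and (17) give

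$$\sum_{n\in\mathcal C_K}n(R_{k_n^c}-R_\infty)\sim\frac{K^2\kappa^2}{\|a\|^2}\int_{1-\omega/2}^{1+\omega/2}(y-2)\,dy=-Q_K.$$

By Lemma 2, the same holds with $R^*$ in place of $R_{k_n^1}$.

Equation (4) gives

$$\frac{N_K^1}{N_K^0}=1+\frac{b}{K\kappa}+O(K^{-2}),\qquad D\log N_K^1-D\log N_K^0=O(1/K). \tag{19}$$

In particular, both windows lie inside $\mathcal C_K$. Sum Theorem 5 over a window and use Theorem 4 outside it. The remainders total $\widetilde O(N^{-1/3})$, and the Gaussian Riemann sum gives

$$\sum_{n\in\mathcal C_K}n(R^{(c)}-R_{k_n^c})=m_K^c+o(1). \tag{20}$$

Since $m_K^c\sim2Q_K$, this proves (7).

The form $\xi$ does not depend on $c$. Hence (19) and $N\|\Delta\|=O(K)$ give

$$m_K^1-m_K^0=\frac{b}{K\kappa}m_K^0+O(1)=\frac{2\omega\kappa b}{\|a\|^2}K+O(1).$$

The indices $k_n^1$ and $k_n^0$ differ only at the $O(N/K)$ integers between the two switches. At each, (16) gives $n|S_{K+1}^1-S_K^1|=O(K/N)$. By Lemma 2, the sum of $n(R_{k_n^1}-R_{k_n^0})$ over the cycle is $O(1)$. Together with (20), this proves (10). ∎

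## D AVERAGES OVER TASKS

In Appendices D and E, $\overline{\mathbb E}$ averages over both the task and the data. Write $\widetilde h$ for the guarded endpoint.

**Lemma 7 (Cost of leaving the endpoint).** *For a smooth task distribution, every square-integrable statistic $e$, possibly randomized, satisfies*

$$\big|\overline{\mathbb E}\langle e,\widetilde h-v\rangle\big|\le\frac Cn\big(\overline{\mathbb E}\|e\|^2\big)^{1/2}.$$

*Thus the average excess risk of $\widetilde h-e$ over the endpoint is*

$$\overline{\mathbb E}\|e\|^2+O\Big(n^{-1}\big(\overline{\mathbb E}\|e\|^2\big)^{1/2}\Big). \tag{21}$$

*Proof.* Let $\eta$ be the natural parameter and put $X=\bar Y-\mathbb E_\eta Y$. Taylor's theorem near the mean and boundedness elsewhere give

$$\widetilde h-v=J(\eta)X+O(|X|^2)$$

on all datasets, with $J$ smooth. The remainder has $L^2$ norm $O(1/n)$. The likelihood $p_\eta$ satisfies $\nabla_\eta p_\eta=nXp_\eta$. Integration by parts gives

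$$\overline{\mathbb E}[JX\mid\text{data}]=-\frac1n\,\overline{\mathbb E}\Big[\frac{\operatorname{div}(\pi J)}{\pi}\ \Big|\ \text{data}\Big],$$

where divergence is taken rowwise. A nonnegative compactly supported $C^2$ function satisfies $|\nabla\pi|^2\le C\pi$. Thus the right side also has $L^2$ norm $O(1/n)$. Cauchy–Schwarz proves the inequality, and expanding the squared loss gives (21). ∎

For the next two results, assume Assumption 2 and $\kappa>0$ throughout the support of $\pi$. Let $t=t_n^c(\eta)$ be the large real solution of

$$2\rho^{-t}q_t^c=(1+\rho)n.$$

Put $u=\lceil t\rceil-t$ and $y=2\rho^u/(1+\rho)$, so that $n\rho^{\lceil t\rceil}=yq_t^c$.

**Lemma 8 (Averaging the rounding).** *We have $t=(\log n)/\lambda+O(\log\log n)$ and $t_n^1-t_n^0=O(1/\log n)$. For $0<\epsilon<1$, the tasks with $\operatorname{dist}(t,\mathbb Z)\le\epsilon$ have mass $O(\epsilon)$. For $j\in\{1,2\}$ and functions $\psi_n$ bounded in $C^2$,*

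$$\int\psi_ny^j\,d\pi=\int\psi_n\frac\omega\lambda\,d\pi+O(\log^{-2}n). \tag{22}$$

*Proof.* Take logarithms in the equation for $t$. This gives the first assertion, and subtracting the equations for $c=0,1$ gives the second. Written for $x=t/\log n$, the equation is a vanishing $C^3$ perturbation of $\lambda x=1$. The implicit function theorem gives $t/\log n\to1/\lambda$ in $C^3$.

The gradient $\nabla_\eta\rho=\operatorname{Cov}(Y,(D\rho)Z)$ cannot vanish. If it did, $(D\rho)Z$ would be uncorrelated with $Z$, forcing $\kappa=0$. Cover the support by finitely many boxes in each of which one partial derivative of $t$ has constant sign and order $\log n$. Each line in that direction meets $O(\log n)$ integer levels, with a band of width $O(\epsilon/\log n)$ around each. This proves the mass bound.

Finally, expand $y^j$ in a Fourier series in $u\in[0,1)$. The constant coefficient is $\omega/\lambda$ for both $j=1$ and $j=2$. The $l$th coefficient is $O(1/|l|)$ in $C^2$ as a function of $\eta$, and the partial sums converge boundedly almost everywhere. The corresponding phase is $-2\pi lt$. Two integrations by parts bound its contribution by $O(|l|^{-3}\log^{-2}n)$. Summing over $l\ne0$ proves (22). ∎

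**Theorem 9 (Average reversal and curvature law).** *Equations (8) and (11) hold. The full score returns a risk-minimizing checkpoint with joint probability tending to one. Any rule with this property has average excess risk over the endpoint at least $1-o(1)$ times the right side of (8).*

*Proof.* Let $e^c$ be the guarded endpoint minus the output of rule $c$. Fix a sufficiently small $\varepsilon>0$. If $\operatorname{dist}(t_n^c,\mathbb Z)>n^{-\varepsilon}$, equation (4) shows that $n$ is outside the windows and $k_n^c=\lceil t_n^c\rceil$. The other tasks have mass $O(n^{-\varepsilon})$. Theorem 4 therefore gives the identification claim.

On $E_n$, we always have $n\|e^c\|=O(\log n)$. Replacing $\bar Z$ by $\mu$ in $\alpha_{k_n^c}$ has relative error $\widetilde O(n^{-1/2})$. Hence (15) gives the first equality in

$$n^2\,\overline{\mathbb E}\|e^c\|^2=\int y^2(q_t^c)^2\|a\|^2\,d\pi+o(1)=\int\frac\omega\lambda(q_t^c)^2\|a\|^2\,d\pi+O(1). \tag{23}$$

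The second uses (22) with $\psi_n=(q_t^c)^2\|a\|^2/\log^2n$. Since $q_t^c\sim\kappa\log n/(\lambda\|a\|^2)$, equation (21) gives the selector's side of (8). For the oracle, Lemma 2 and (17) give

$$n^2(\bar R^*-\bar R_\infty)=\int(y^2-2y)(q_t^1)^2\|a\|^2\,d\pi+o(\log^2n).$$

The two moments in (22) are equal, which proves the other side of (8).

The two rules differ with probability $O(1/\log n)$, by Lemma 8 and Theorem 4. Thus $\overline{\mathbb E}\|e^1-e^0\|^2=O(n^{-2}\log n)$. Applying Lemma 7 to $e^1-e^0$ gives

$$\bar R^{(1)}-\bar R^{(0)}=\overline{\mathbb E}\|e^1\|^2-\overline{\mathbb E}\|e^0\|^2+O(n^{-2}\sqrt{\log n}).$$

Also, because $t^1-t^0=O(1/\log n)$,

$$\big[(q^1_{t^1})^2-(q^0_{t^0})^2\big]\|a\|^2=\frac{2t^1\kappa b}{\|a\|^2}+O(1).$$

Subtracting the two instances of (23) proves (11).

Any other rule that identifies the oracle agrees with the full score with probability tending to one. Its displacement $e$ therefore satisfies

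$$\overline{\mathbb E}\|e\|^2\ge\overline{\mathbb E}\|e^1\|^2-o(n^{-2}\log^2n).$$

Equation (21) proves the lower bound. ∎

The matched ridge candidates are $(T^\top MT+\zeta M)^{-1}T^\top MTh$, where $T=I-B$.

**Proposition 10 (Families without the logarithmic loss).** *For a smooth task distribution, selection by either score over a compact set of ridge parameters $\zeta\ge0$ containing zero has average excess risk $O(n^{-2})$. The same holds for checkpoints under Assumption 2 with constant $\rho$. Under the hypotheses of Theorem 9, selection over the union of both families has the excess risk in (8).*

*Proof.* The ridge displacement is $e_\zeta=\zeta(T^\top MT+\zeta M)^{-1}Mh$. Since $v\ne0$, near $\mu$ we have $\|e_\zeta\|\asymp\zeta$ and $\|De_\zeta\|\le C\zeta$. Thus its score has the form (2) with $|\tau^c|\le C\|e\|$. The same inequality holds for checkpoints with constant $\rho$, by (15). A nonpositive score then forces $\|e\|\le2C/n$, and (21) proves both bounds.

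On $E_n$, every ridge score is at least $-C^2/n^2$. When $\kappa>0$, (12) and (17) give a negative checkpoint score of order $n^{-2}\log^2n$. The union therefore selects $\widehat K^c$ on $E_n$. ∎

## E THE REVERSAL WITHOUT A POSITIVE SLOW MODE

**Theorem 11 (General slow modes).** *For a smooth task distribution satisfying Assumption 1, (9) holds. Suppose also that, on a set of positive mass, the eigenvalues of maximal modulus are one negative number or one conjugate pair, with $\kappa\ne0$. Here $\kappa$ is defined by (3), using complex $\rho$ and $a$ if necessary. Then both sums in (9) have order $\log^3N$.*

*Proof.* Fix a task. For real $x\ge2$, define

$$\Phi^c(x,w)=\min_K\{x\alpha_K(w)-2\tau_K^c(w)\}.$$

This is concave in $x$. Because the endpoint contributes zero, each branch can be replaced by its minimum with zero. Equations (12) and (13) bound each branch wherever it is nonpositive. They give, on $U$,

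$$\Phi^c=O\Big(\frac{\log^2x}{x}\Big),\qquad 0\le\partial_x\Phi^c\le\frac{C\log^2x}{x^2},\qquad \Phi^1-\Phi^0=O\Big(\frac{\log x}{x}\Big),$$

and a Lipschitz constant $O((\log x)^3/x)$ in $w$.

Write $\Phi(x)=\Phi^c(x,w_0)$, with right derivative $\Phi'$. On $E_n$, the functions $\Phi$ and $\Phi^c(\cdot,\widehat w)$ differ by $\widetilde O(n^{-3/2})$ on $[n/2,2n]$. The selected squared tail $\|e^c\|^2$ is a supergradient of the latter at $n$. Comparing secants of length $n^{3/4}$ gives

$$\Phi'(n+n^{3/4})-\widetilde O(n^{-9/4})\le\|e^c\|^2\le\Phi'(n-n^{3/4})+\widetilde O(n^{-9/4}).$$

Multiply by $n$, take expectations and sum. Monotonicity of $\Phi'$ permits comparison with integrals. Substituting for $n\pm n^{3/4}$ changes the integration weight by a relative $O(n^{-1/4})$, which gives a summable error. Thus

$$\sum_{n=2}^Nn\,\mathbb E\|e^c\|^2=\int_2^Nx\Phi'(x)\,dx+O(1)=-\int_2^N\Phi^1(x,w_0)\,dx+O(\log^2N).$$

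The last step uses integration by parts and the bounds on $\Phi^c$ and $\Phi^1-\Phi^0$. Lemma 2 gives $\Phi^1(n,w_0)=n(R^*-R_\infty)+\widetilde O(n^{-3/2})$. Lemma 7 gives

$$n(\bar R^{(c)}-\bar R_\infty)=n\,\overline{\mathbb E}\|e^c\|^2+O((\log n)/n).$$

Averaging over tasks and summing proves (9).

For the last assertion, the spectral expansion in Lemma 1 gives

$$\tau_K^1=jK\operatorname{Re}(\rho^K\kappa)+O(|\rho|^K),$$

where $j=1$ for a negative eigenvalue and $j=2$ for a pair. The indices with $\operatorname{Re}(\rho^K\kappa)\ge|\rho|^K|\kappa|/4$ have bounded gaps. This follows from parity in the first case. In the second, it follows because the closure of the powers of $\rho/|\rho|$ is the circle or a cyclic group of order at least three.

Choose such an index with $|\rho|^K\asymp\epsilon(\log n)/n$, where $\epsilon>0$ is a small constant. Its score is at most $(C\epsilon^2-\epsilon/C)n^{-2}\log^2n$. Lemma 2 and Fatou's lemma give the lower bound of order $\log^3N$. The bound on $\Phi^1$ gives the matching upper bound. ∎
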